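# A Short Proof That Pallet Loading with a Fixed Number of Lengths Is Polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rectangular items are to be loaded on as few pallets as possible. A pallet carries a single pile of at most $B$ items, and no item may rest on a shorter or narrower one. Moonen and Spieksma showed that this problem is solvable in polynomial time when the number $K$ of different lengths is fixed. Their two proofs use clique width and an enumeration scheme, and both need $B$ to be fixed as well. We give a short, self-contained proof that consists of one exchange argument and one shortest-path computation. For fixed $K$ the algorithm is polynomial even when $B$ is part of the input. For fixed $K$ and $B$ it takes linear time after sorting.

*Key words*: pallet loading; chain partitions; dynamic programming; analysis of algorithms

## 1. Introduction

We are given $n$ items, where item $i$ has length $l_i$ and width $w_i$, and an integer $B$ with $1\le B\le n$. Two items are *comparable* if one of them is at most as long and at most as wide as the other. Identical items are allowed. A *pallet* is a set of at most $B$ pairwise comparable items. The *loading problem* asks for a partition of the items into the smallest number of pallets. In the language of graphs, it asks for a minimum partition of a permutation graph into cliques of size at most $B$.

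The problem is $\mathcal{NP}$-hard for every fixed $B\ge 6$ (Jansen 2003). Following Moonen and Spieksma (2006), we write $P(K)$ for its restriction to instances with at most $K$ different lengths.

### 1.1. Motivation

Moonen and Spieksma met the problem at a manufacturer of storage systems, whose instances had between two and nine lengths. Their Theorem 1 states that $P(K)$ is solvable in polynomial time for fixed $K$. Their Theorem 2 gives the running time $(2^K)^{B2^K}n^K$ for an explicit algorithm, ENUM.

Our aim is a simpler route to these results. The idea is to let a pile grow to any height, and to charge it for the number of pallets into which it must be cut. An optimal solution may need many pallets, but it needs fewer than $2^K$ such piles. A single pass through the items can keep track of all of them.

### 1.2. Related Work

The first proof of Moonen and Spieksma bounds the clique width of the graph by $K+1$ and then applies a general theorem of Espelage et al. (2001). Unless $\mathcal P=\mathcal{NP}$, a bound on clique width alone cannot handle a variable $B$: partitioning into cliques of bounded size is then $\mathcal{NP}$-hard already for cographs, which have clique width at most two (Bodlaender and Jansen 1995). For cliques of a fixed size $d\ge3$, Bojikian and Kratsch (2026) give an $n^{O(k^{d-1})}$ algorithm on graphs supplied with a clique-width expression on $k$ labels.

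The second proof is the closest earlier work. It separates full pallets of a single length from the remaining, "mixed," pallets and bounds the number of mixed pallets by $2^K$. It then defines minimal solutions, guesses how many items of each length lie on mixed pallets, and shows that ENUM generates exactly the minimal solutions.

The idea of exchanging items between two pallets with the same set of lengths comes from their Lemma 3. We reuse it in Lemma 1, with a full proof in which the choice of one index replaces their induction. Our lemma bounds the number of parts in the *whole* solution. We therefore need no distinction between kinds of pallets, no minimal solutions, no guessing, and no counterpart of their Lemmas 4 and 5.

What remains is a standard dynamic program over a fixed number of chains. Bonomo et al. (2011) showed more generally that partitioning a partial order into a fixed number of chains of bounded size is polynomial. None of the results quoted in this section is used in our proofs.

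### 1.3. Outline

Section 2.1 introduces piles of unrestricted height, called stacks, and proves that $r=2^K-1$ of them suffice. Section 2.2 derives an algorithm for $P(K)$ with running time $O(n\log n+r(KB)^r n)$. Section 3 concludes.

## 2. An Algorithm Based on Stacks

Number the items $1,\dots,n$ by nondecreasing width, breaking ties by nondecreasing length. Replace each length by its rank among the different lengths, so that $l_i\in\{1,\dots,K\}$. Then

$$\text{items } i<i' \text{ are comparable if and only if } l_i\le l_{i'}. \tag{1}$$

Indeed, $w_i\le w_{i'}$ always holds, and if $l_i>l_{i'}$, the tie-breaking rule forces $w_i<w_{i'}$.

### 2.1. Stacks

**Definition 1.** A *stack* is a set of pairwise comparable items, of any size. A *stacking* is a partition of the items into nonempty stacks. Its *cost* is the sum of $\lceil |A|/B\rceil$ over its stacks $A$.

A partition into pallets is a stacking whose cost is the number of pallets. Conversely, a stack $A$ can be cut into $\lceil |A|/B\rceil$ pallets. It is therefore enough to find a stacking of minimum cost.

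**Definition 2.** The *length set* of a stack is the set of lengths that occur in it. For each of these lengths, the items of the stack having that length form a *block*.

By (1), a set of items is a stack exactly when its lengths, read in the order of the numbering, never decrease.

**Lemma 1.** *Every instance of $P(K)$ has a minimum-cost stacking with at most $2^K-1$ stacks.*

**Proof.** Among the minimum-cost stackings, choose one with the fewest blocks in total. There are only $2^K-1$ nonempty length sets, so it suffices to show that no two stacks have the same one.

Suppose that stacks $A$ and $C$ have the same length set, of size $m$. If $m=1$, merging them removes a block without increasing the cost, a contradiction. So $m\ge2$.

Let $A_1,\dots,A_m$ and $C_1,\dots,C_m$ be their blocks in order of increasing length. Put $a_j=\min A_j$, $c_j=\min C_j$, and $a_{m+1}=c_{m+1}=n+1$, so that $A_j\subseteq[a_j,a_{j+1})$ and $C_j\subseteq[c_j,c_{j+1})$. By symmetry, assume $a_2<c_2$. Let $t$ be the largest index with $a_t<c_t$. Then $2\le t\le m$ and $c_{t+1}\le a_{t+1}$, and hence

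$$A_1\subseteq[1,c_2)\qquad\text{and}\qquad C_t\subseteq[a_t,a_{t+1}).$$

Thus $A_1$ precedes all longer items of $C$, while $C_t$ follows all shorter items of $A$ and precedes all longer ones. By (1), both $C\cup A_1$ and $A\cup C_t$ are stacks.

Now exchange $q=\min\{|A_1|,|C_t|\}$ items of $A_1$ for $q$ items of $C_t$. The new sets $A$ and $C$ are subsets of the two stacks just found, so they are stacks. Their sizes are unchanged, and so is the cost. Neither gains a block. Since $t\ne1$, the first block of $A$ disappears if $q=|A_1|$, and the $t$th block of $C$ disappears if $q=|C_t|$. The number of blocks has decreased, a contradiction. □

### 2.2. An Algorithm for $P(K)$

Let $r=2^K-1$. We deal the items, in the order $1,\dots,n$, to $r$ initially empty stacks.

**Definition 3.** The *label* of a stack is the pair $(h,s)$, where $h$ is the length of its last item and $s$ is its size modulo $B$. An empty stack has label $(1,0)$. A *state* is an $r$-tuple of pairs from $\{1,\dots,K\}\times\{0,\dots,B-1\}$.

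**Algorithm SWEEP:**

*Step* 1. Create a node $(i,\sigma)$ for every $i=0,\dots,n$ and every state $\sigma$. The source is the node with $i=0$ and all labels equal to $(1,0)$.

*Step* 2. For every node $(i-1,\sigma)$ with $1\le i\le n$, and every coordinate of $\sigma$ whose label $(h,s)$ satisfies $h\le l_i$, draw an arc to $(i,\sigma')$. Here $\sigma'$ is obtained by changing that coordinate to $(l_i,\,(s+1)\bmod B)$. The arc costs 1 if $s=0$, and 0 otherwise.

*Step* 3. Find a cheapest path from the source to a node with $i=n$. Put each item $i$ on the stack whose coordinate is used by the $i$th arc, and cut the stacks into pallets.

**Theorem 1.** *Problem $P(K)$ can be solved in time $O(n\log n+r(KB)^r n)$, where $r=2^K-1$. In particular, for every fixed $K$ it is solvable in polynomial time, even when $B$ is part of the input.*

**Proof.** By (1), item $i$ can join a stack of earlier items with label $(h,s)$ exactly when $h\le l_i$, and Step 2 records the new label. So the paths considered in Step 3 correspond exactly to the ways of dealing the items to $r$ stacks, some of which may stay empty.

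Along such a path, a stack $A$ is charged for its items in positions $1,B+1,2B+1,\dots$, that is, $\lceil|A|/B\rceil$ times. The cost of the path is therefore the cost of the stacking. By Lemma 1, a cheapest path gives a minimum-cost stacking, and hence an optimal set of pallets.

Sorting takes time $O(n\log n)$. The digraph is acyclic, with $(n+1)(KB)^r$ nodes and at most $r$ arcs leaving each. It can be built, and a cheapest path found, in time $O(r(KB)^r n)$. Since $B\le n$, the total time is $O(n^{2^K})$ for fixed $K$. □

**Remark.** Theorem 1 also meets the bound given for ENUM. Since $2x\le 2^x$ for every positive integer $x$,

$$r(KB)^r\le(2KB)^r\le 2^{KBr}<(2^K)^{B2^K}.$$

After sorting, SWEEP thus runs within that bound, with $n$ in place of $n^K$.

**Remark.** If only polynomiality for fixed $K$ and $B$ is wanted, even Lemma 1 can be omitted. The stacks are interchangeable, so a state need only record how many stacks carry each label, as is customary in clique-width algorithms. This leaves at most $(r+1)^{KB}$ states, and the trivially sufficient choice $r=n$ gives a polynomial algorithm. With $r=2^K-1$, the same representation gives time $O(n\log n)+2^{O(K^2B)}n$.

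## 3. Conclusion

Once the height limit is moved from the constraints into the objective, an instance of $P(K)$ has an optimal solution with fewer than $2^K$ parts, and a shortest path finds one. This proves the theorem of Moonen and Spieksma without clique width and without their enumeration scheme, for every fixed $K$ and arbitrary $B$. We have not tested SWEEP computationally, and we make no claim about its speed in practice.
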